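# How smooth can a multi-resolution basis be if its sequential designs are dyadic?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal Designs, Sequential Designs, Daubechies Wavelets, Maximum Principle, Subdivision, MSC 62K05, 62L05, 42C40.

## Abstract

For regression on the Schauder triangle basis, Cohen, Déjean and Gadat showed that the next point of a sequential D-optimal design can be found in a short list of dyadic points. We ask how much regularity this property allows. It holds for the four-coefficient Daubechies basis: for any $p$ wavelets, whatever their resolutions, an explicit list of at most $19p+2$ dyadic points suffices. For complete models in this basis we obtain exact D-optimal designs of every size. The property fails for all higher-order Daubechies bases and for the Meyer basis. The threshold is the Hölder exponent one. For each $\alpha<1$ we construct a compactly supported orthonormal basis of class $C^\alpha$ whose optimal designs lie on its natural dyadic grids. Among Lipschitz multi-resolution analyses, only the Schauder one has this property.

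## 1 Introduction

This paper studies the multi-resolution bases for which an optimal design can be computed exactly by a finite search. A signal $\eta$ is observed through

$$f(x)=\eta(x)+\sigma\zeta(x), \tag{1}$$

where $\zeta$ is a normalized white noise. It is estimated by least squares on a finite subfamily $I$ of a basis $(\Lambda_{r,t})$, and the observation points are chosen one after another.

In the algorithm of Cohen, Déjean and Gadat [CDG12], the set $I$ changes between observations, so a new global optimization is needed at each step. For the Schauder basis, they prove that it is enough to examine the at most $3|I|$ corners of the selected triangles. Their proof uses the fact that all the functions are affine between the corners. For the Meyer basis they use simulated annealing, and they propose extending the location theorem to smooth bases. We ask whether piecewise linearity is really needed, and how smooth a basis with a location theorem can be.

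In the design literature, explicit solutions are known for Haar models [HT94] and for some spline wavelet models [MZWF17]. Other wavelet designs are usually computed by annealing [OW03]. Recently, Shabat and Averbuch [SA26] have avoided the optimization by sampling at the quantiles of the diagonal of the reproducing kernel, which gives conditioning bounds but no optimality statement. We know of no exact location theorem for sparse models in a wavelet basis that is not piecewise polynomial.

In approximation theory, the same problem is a discretization of the uniform norm with constant one (Proposition 1). A general space of dimension $p$ may need exponentially many points even for a bounded constant [KKT23]. With $2p$ points, the general guarantee is a constant of order $\sqrt p$ [KPUU24]. For a single resolution, interpolation in wavelet spaces goes back to Walter [W92], and Walter and Shim [WS98] observed that some of these interpolation series have no Gibbs overshoot. The one-level maximum principle in Lemma 1(c) is a statement of that kind, and we claim no priority for it. However, it only gives a list of $2^{r+1}$ points, where $r$ is the finest resolution in $I$.

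We make two contributions. The first is a location theorem of linear size for arbitrary subfamilies of the four-coefficient Daubechies basis, with no dependence on the resolutions. The second is the determination of the regularity threshold, through two obstructions and a construction of new orthonormal wavelets. Section 2 fixes the model. Section 3 treats the four-coefficient basis and Section 4 treats the threshold. All proofs are in the appendix.

## 2 Model

### 2.1 Multi-resolution bases

We use periodized bases, so that $E=\mathbb R/\mathbb Z$. A *scaling function* is a real, continuous, compactly supported function $\varphi$ such that

$$\varphi(x)=\sum_k c_k\varphi(2x-k),\qquad \sum_k\varphi(x-k)=1, \tag{2}$$

with finitely many nonzero $c_k$. We also require stability: for all bounded sequences $u$,

$$\sup_k|u_k|\le C\sup_x\Big|\sum_ku_k\varphi(x-k)\Big|.$$

Stability is automatic when the integer translates of $\varphi$ are orthonormal.

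Let $\mathcal V_r$ be the space of all functions $\sum_ku_k\varphi(2^rx-k)$ on $\mathbb R$. Let $V_r$ be the subspace where $u$ is $2^r$-periodic, viewed as a space of functions on $E$. Its dimension is $2^r$, which is also the cardinality of the grid $G_r=\{k2^{-r}:0\le k<2^r\}$.

In the orthonormal case, let $\psi\in\mathcal V_1$ be the wavelet. The constant function $1$ and the functions

$$\Lambda_{r,t}(x)=2^{r/2}\sum_{n\in\mathbb Z}\psi(2^r(x+n)-t),\qquad r\ge0,\quad 0\le t<2^r,$$

form an orthonormal basis of $L^2(E)$ [D92]. A *model* $I$ is any finite subfamily of this basis. It is *complete* if it spans some $V_r$. We write $p=|I|$, and $\bar\Lambda(x)\in\mathbb R^p$ for the vector of values at $x$ of the functions in $I$.

### 2.2 Location sets

A design $\mathbf x=(x_1,\dots,x_n)$ has information matrix $M_{\mathbf x}=\sum_i\bar\Lambda(x_i)\bar\Lambda(x_i)^\top$. The D-criterion maximizes $\det M_{\mathbf x}$. The A-criterion minimizes $Tr(M_{\mathbf x}^{-1})$, which in an orthonormal basis is the integrated variance divided by $\sigma^2$. The sequential D-optimal step is

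$$x_{n+1}\in\arg\max_{x\in E}\ \det\big(M+\bar\Lambda(x)\bar\Lambda(x)^\top\big), \tag{3}$$

where $M=M_{\mathbf x}$, or $M$ is $M_{\mathbf x}$ plus a ridge penalty or a prior precision matrix.

We call a finite set $S\subset E$ a *location set* if it contains a solution of (3) for every positive definite $M$. This notion depends only on the span of the model. The next proposition is the classical convexity argument of Elfving [E52].

**Proposition 1** *A finite set $S$ is a location set if and only if*

$$\max_E|g|=\max_S|g|\qquad\text{for all } g\in Span(I). \tag{4}$$

*In that case the following also hold.*

1. *For every nonnegative definite $M$ and every $n$, the maximum of $\det(M+M_{\mathbf x})$ over $E^n$ is attained in $S^n$.*
2. *For every $\mathbf x\in E^n$ there are real weights $n_s\ge0$ with sum $n$ such that $M_{\mathbf x}\preceq\sum_{s\in S}n_s\bar\Lambda(s)\bar\Lambda(s)^\top$.*

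By (4), a location set has at least $p$ points.

## 3 Optimization of the design with the four-coefficient basis

Set

$$a=\frac{1+\sqrt3}4,\qquad b=\frac{1-\sqrt3}4,\qquad q=-\frac ba=2-\sqrt3 .$$

The Daubechies basis D4 corresponds to $(c_0,c_1,c_2,c_3)=(a,1-b,1-a,b)$. The functions $\varphi$ and $\psi$ are continuous, and we take both supported in $[0,3]$. The space $\mathcal V_0$ contains the affine functions [D92].

### 3.1 Arbitrary models

For a dyadic interval $J=[k2^{-j},(k+1)2^{-j}]$ of generation $j\ge0$, write $J(y)=(k+y)2^{-j}$ and $g_J(y)=g(J(y))$. Define two four-point differences:

$$\Delta^-_Jg=g_J(\tfrac14)-a\,g_J(\tfrac12)-q\,g_J(-\tfrac14)-aq^2\,g_J(-\tfrac12),$$

$$\Delta^+_Jg=g_J(\tfrac34)-\frac{8\sqrt3\,g_J(\frac1{16})+(31-15\sqrt3)\,g_J(\frac12)+(62+14\sqrt3)\,g_J(\frac78)}{93+7\sqrt3}.$$

Each compares one value of $g$ with an average of three others, with positive weights. The points that replace the corners of a triangle are

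$$\mathcal S_{r,t}=\{J(\tfrac14):\Delta_J^-\Lambda_{r,t}\ne0\}\ \cup\ \{J(\tfrac34):\Delta_J^+\Lambda_{r,t}\neq0\}\ \subset E .$$

**Theorem 1** *For the basis D4, each $\mathcal S_{r,t}$ has at most $19$ points. For every model $I$,*

$$\mathcal S(I)=\{0,\tfrac12\}\cup\bigcup_{(r,t)\in I}\mathcal S_{r,t}$$

*is a location set. In particular, $I$ has a location set of at most $19|I|+2$ dyadic points.*

No tree structure is assumed on $I$, and the linear order is optimal. The proof lists the intervals $J$ that have to be tested. The design step of [CDG12] therefore becomes exact for D4:

- When a wavelet enters or leaves the model, add or remove its list $\mathcal S_{r,t}$.
- Evaluate the criterion (3) on $\mathcal S(I)$ and keep a best point.

**Remark 1** *Applying (4) to one variable at a time shows that $\mathcal S(I_1)\times\dots\times\mathcal S(I_d)$ is a location set for the tensor product of the models $I_1,\dots,I_d$.*

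### 3.2 Complete models

For complete models the search can be solved in closed form.

**Theorem 2** *Consider the complete D4 model $V_r$, with $r\ge1$ and $p=2^r$.*

1. *For every $n\ge p$, a design on $G_r$ whose $p$ multiplicities differ by at most one is D-optimal among all designs in $E^n$.*
2. *If the support of the current design is $G_r$, any least replicated point of $G_r$ is an optimal next point for both the D-criterion and the A-criterion.*
3. *Every nonsingular design $\mathbf x\in E^n$ satisfies*
$$Tr(M_{\mathbf x}^{-1})\ \ge\ \frac{p}{n\sqrt3}\cdot\frac{1+q^p}{1-q^p},$$
*with equality for the equally replicated design on $G_r$.*

Thus the greedy algorithm started from $G_r$ is exactly D-optimal at every step. For comparison, spreading the mass $n$ uniformly over $E$ gives the information matrix $n\,Id$, hence the trace $p/n$. The optimal design improves on this by a factor that tends to $\sqrt3$.

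## 4 The regularity threshold

### 4.1 Differentiable bases

The first obstruction already appears for ordinary least squares, with all past observations at dyadic points.

**Theorem 3** *Suppose that $\bar\Lambda$ is differentiable on $E$ and that neither $\bar\Lambda$ nor $\bar\Lambda'$ vanishes anywhere. Then there are dyadic points $y_1,\dots,y_N$ such that the matrices*

$$M(\omega)=\sum_i\omega_i\bar\Lambda(y_i)\bar\Lambda(y_i)^\top,\qquad \omega\in(0,\infty)^N,$$

*are invertible and have the following properties.*

1. *For every finite $S\subset E$, there are positive integers $\omega_i$ such that no solution of (3) with $M=M(\omega)$ lies in $S$.*
2. *For almost every $\omega$, no solution of (3) with $M=M(\omega)$ is dyadic.*

Every compactly supported orthonormal scaling function of class $C^1$ reproduces affine functions. This class includes the Daubechies functions with at least six coefficients [D92, Chapters 5 and 7]. For $r$ large, each point of $E$ then has a neighbourhood on which some element of $V_r$ has slope one. Since $1\in V_r$, Theorem 3 applies to every model whose span contains $V_r$.

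It also applies to the periodized Meyer basis, for which $V_2$ contains $\cos2\pi x$ and $\sin 2\pi x$. The extension proposed in [CDG12] is therefore impossible for all these bases.

### 4.2 Lipschitz and Hölder bases

We say that $\varphi$ has the *grid property* if $G_r$ is a location set for $V_r$ for every $r$. Every model then has a dyadic location set, and complete models have one of the smallest possible size. The triangle function and D4 have this property.

**Theorem 4** *If a Lipschitz scaling function has the grid property, then each $V_r$ is the space of continuous piecewise affine functions with knots in $G_r$. In particular, no orthonormal Lipschitz scaling function has the grid property.*

This characterizes the Schauder multi-resolution analysis by its designs. The Hölder exponent of D4 is only about $0.55$, and the next theorem closes the gap.

**Theorem 5** *For every $\alpha<1$ there is a compactly supported orthonormal scaling function of class $C^\alpha$ which has the grid property and whose wavelet has two vanishing moments.*

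## 5 Conclusion

Exact dyadic location does not require piecewise linearity. It holds for D4 with a list proportional to the size of the model. It is compatible with orthonormality, compact support and every Hölder exponent below one, but not with class $C^1$.

Some questions remain. We have not optimized the constant $19$ or treated boundary-corrected wavelets. For the bases of Theorem 5, we do not know whether sparse models have location sets of linear size. Finally, Theorem 4 does not exclude Lipschitz bases with finite location sets other than the grids $G_r$.

## 6 Appendix

### 6.1 Location properties for D4

We write $\operatorname{adj}M$ for the adjugate of $M$, so that

$$\det(M+vv^\top)=\det M+v^\top(\operatorname{adj}M)\,v. \tag{5}$$

**Proof of Proposition 1:** Let $S$ be a location set and let $g=v^\top\bar\Lambda$. Take $M^{-1}=vv^\top+\epsilon\,Id$. By (5), the function $g^2+\epsilon\|\bar\Lambda\|^2$ attains its maximum on $S$. Letting $\epsilon\to0$ gives (4).

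Conversely, (4) and the separation theorem show that each $\bar\Lambda(x)$ lies in the convex hull of the vectors $\pm\bar\Lambda(s)$, $s\in S$. By convexity of the square, there is a probability vector $\lambda(x)$ such that

$$\bar\Lambda(x)\bar\Lambda(x)^\top\preceq\sum_{s\in S}\lambda_s(x)\bar\Lambda(s)\bar\Lambda(s)^\top .$$

Summing over the design gives assertion 2. If $M\succeq0$, then $\operatorname{adj}M\succeq0$, so (5) shows that (3) has a solution in $S$. Replacing the points of a design one at a time gives assertion 1. □

**Lemma 1** *For D4, let $J$ be a dyadic interval of generation $j$.*

*(a) $\Delta_J^-$ vanishes on $\mathcal V_{j+1}$.*

*(b) $\Delta_J^+$ vanishes on $\mathcal V_j$.*

*(c) Every $g\in V_r$ attains its maximum on $G_r$.*

**Proof:** Equation (2) gives the classical values

$$\varphi(\tfrac12)=2a^2,\quad\varphi(1)=2a,\quad\varphi(\tfrac32)=0,\quad\varphi(2)=2b,\quad\varphi(\tfrac52)=2b^2 .$$

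We claim that, for $g\in\mathcal V_0$ and $k\in\mathbb Z$,

$$g(k+\tfrac12)=a\,g(k+1)+q\,g(k-\tfrac12)+aq^2\,g(k-1). \tag{6}$$

It is enough to take $g=\varphi$. For $k=0,1,2,3$ the identity reads

$$2a^2=2a^2,\qquad0=2ab+2qa^2,\qquad2b^2=2a^2q^2,\qquad0=2qb^2+2abq^2 .$$

These hold because $b=-aq$. For other $k$ all the terms vanish. Taking $g=1$ shows that the three weights have sum one. Rescaling (6) gives (a).

On $[0,1]$, the space $\mathcal V_0$ is spanned by three translates of $\varphi$. It contains $1$, $x$ and $\varphi$, which are independent there, so it suffices to check (b) on these three functions with $J=[0,1]$. The check for $1$ and $x$ is immediate. For $\varphi$, equation (2) gives

$$\varphi(\tfrac1{16})=\tfrac{19+11\sqrt3}{128},\quad\varphi(\tfrac12)=\tfrac{2+\sqrt3}4,\quad\varphi(\tfrac34)=\tfrac{9+5\sqrt3}{16},\quad\varphi(\tfrac78)=\tfrac{19+12\sqrt3}{32}.$$

Sixteen times the numerator in $\Delta_J^+\varphi$ is

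$$(33+19\sqrt3)+(68+4\sqrt3)+(841+505\sqrt3)=(93+7\sqrt3)(9+5\sqrt3),$$

which proves (b).

Let $g\in V_r$, and let $\mu$ and $\mu'$ be its maxima on $G_r$ and on $G_{r+1}\setminus G_r$. By (6), $\mu'\le(1-q)\mu+q\mu'$, so $\mu'\le\mu$. Since $V_r\subset V_{r+1}$, we can iterate, and continuity gives (c). □

**Proof of Theorem 1:** We first bound $|\mathcal S_{r,t}|$. Put $g=\psi(2^r\cdot-t)\in\mathcal V_{r+1}$. Since

$$\Delta^\pm_J\Lambda_{r,t}=2^{r/2}\sum_n\Delta^\pm_{J+n}g,$$

it is enough to count the dyadic intervals of $\mathbb R$ with $\Delta_J^\pm g\neq0$. Call *nodes* of a difference the four points at which it evaluates its argument.

The function $g$ vanishes outside the open interval $O=2^{-r}(t,t+3)$. This interval contains exactly two multiples of $2^{-r}$, an odd multiple $y_1$ and an even multiple $y_2$. For each position $y$ used in the two differences, the point $J(y)$ determines $J$, because its reduced denominator determines the generation $j$.

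For $\Delta^-_J$ there are three cases.

- If $j\ge r$, it vanishes on $g$ by Lemma 1(a).
- If $j=r-1$, write $J=2^{-r}[2k,2k+2]$. The nodes lie in $2^{-r}[2k-1,2k+1]$, which meets $O$ only if $t\le2k\le t+3$. This gives at most two intervals.
- If $j\le r-2$, all nodes are multiples of $2^{-r}$, so one of them must be $y_1$ or $y_2$. A point cannot occupy both positions $\frac14$ and $-\frac14$, as its reduced numerator would be both $1$ and $3$ modulo $4$. Hence $y_2$ gives at most three intervals. The point $y_1$ has denominator $2^r$, so it cannot occupy the positions $\pm\frac12$, and it gives at most one interval.

For $\Delta_J^+$ there are also three cases.

- If $j\ge r+1$, it vanishes on $g$ by Lemma 1(b).
- If $j=r,r-1,r-2,r-3$, the interior of $J$ must meet $O$. This gives at most $3+2+2+2$ intervals.
- If $j\le r-4$, one node must again be $y_1$ or $y_2$. The positions $\frac1{16}$ and $\frac34$ exclude each other, so $y_2$ gives at most three intervals. The point $y_1$ can only occupy the position $\frac1{16}$, and it gives at most one interval.

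The total is at most $6+13=19$.

Now let $g\in Span(I)$. By Lemma 1(c), $g$ attains its maximum at a dyadic point. Choose such a point $x$ with the smallest possible denominator, and suppose that $x\notin\mathcal S(I)$. Then $x\notin\{0,\frac12\}$, so $x=J(\frac14)$ or $x=J(\frac34)$ for some $J$.

The corresponding difference vanishes on constants and on every wavelet of $I$, hence on $g$. So $g(x)$ is an average, with positive weights, of three values of $g$, one of which is $g(J(\frac12))$. It follows that $J(\frac12)$ is also a maximizer. Its denominator is smaller than that of $x$, which is a contradiction. Applying this to $g$ and $-g$ gives (4). □

**Proof of Theorem 2:** By Lemma 1(c), $G_r$ is a location set, and restriction to $G_r$ is an isomorphism from $V_r$ onto $\mathbb R^p$. Let $L_0,\dots,L_{p-1}$ be the associated Lagrange basis. Then $\sum_kL_k=1$, and $L_k\ge0$ by Lemma 1(c) applied to $-L_k$.

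In this basis, a design on $G_r$ with multiplicities $n_k$ has information matrix $diag(n_k)$. Proposition 1 now gives assertion 1 and the part of assertion 2 about the D-criterion.

The A-criterion becomes $Tr(\mu M^{-1})$, where $\mu_{k,l}=\int_EL_kL_l$. A function $g=\sum u_k\varphi(2^r\cdot-k)$ of $V_r$ satisfies

$$\int_E g^2=\frac1p\sum_{k=0}^{p-1}u_k^2,\qquad g(k/p)=2a\,u_{k-1}+2b\,u_{k-2}.$$

Moreover,

$$|2a+2be^{i\theta}|^{-2}=\frac1{2-\cos\theta}=\frac1{\sqrt3}\sum_{l\in\mathbb Z}q^{|l|}e^{il\theta}.$$

Hence $\mu$ is circulant, with

$$\mu_{k,k+l}=\frac{q^l+q^{p-l}}{p\sqrt3\,(1-q^p)},\qquad0\le l<p .$$

Let $\mu_0$ be its diagonal entry. By assertion 2 of Proposition 1, the A-criterion of any design is at least $\sum_k\mu_0/n_k$ for some real weights with sum $n$. This is at least $\mu_0p^2/n$, which proves assertion 3.

For $k\ne l$ we have $\mu_{k,l}\le\mu_0/2$. Indeed, $2(q+q^{p-1})\le1+q^p$, because $q^{p-1}(2-q)\le q(2-q)=1-2q$.

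By the Sherman–Morrison formula and the identity $1=(\sum_kL_k)^2$, adding a point $x$ decreases the A-criterion by

$$\frac{\sum_{k,l}\mu_{k,l}L_k(x)L_l(x)/(n_kn_l)}{\sum_k(1+1/n_k)L_k(x)^2+\sum_{k\ne l}L_k(x)L_l(x)} .$$

Put $N=\min_kn_k\ge1$ and $\kappa=\mu_0/(N(N+1))$. Then $\mu_0/n_k^2\le\kappa(1+1/n_k)$, and $\mu_{k,l}/(n_kn_l)\le\mu_0/(2N^2)\le\kappa$ for $k\ne l$. Comparing term by term, the decrease is at most $\kappa$. A least replicated grid point attains this value. □

### 6.2 The two obstructions

**Proof of Theorem 3:** Fix $s\in E$, and put

$$u=\bar\Lambda(s),\qquad v=\bar\Lambda'(s),\qquad F_s(M)=v^\top(\operatorname{adj}M)\,u.$$

By (5), if $s$ solves (3) then $F_s(M)=0$. We first find a design on which $F_s$ does not vanish.

Consider the subspaces that are spanned by vectors $\bar\Lambda(x)$ and contain neither $u$ nor $v$. The zero subspace is one of them. Let $W$ be a maximal one. By maximality, every $\bar\Lambda(x)$ belongs to $W+\mathbb Ru$ or to $W+\mathbb Rv$.

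If $u$ and $v$ were independent modulo $W$, then $\bar\Lambda(s+h)=u+hv+o(h)$ would belong to neither for small $h\ne0$. So these two subspaces coincide. They contain every $\bar\Lambda(x)$, hence they equal $\mathbb R^p$, and $W$ is a hyperplane.

Take a design $\mathbf x$ whose vectors span $W$, and a nonzero vector $\nu\perp W$. Then $\operatorname{adj}M_{\mathbf x}$ is a positive multiple of $\nu\nu^\top$, so $F_s(M_{\mathbf x})\ne0$.

Let $\mathcal M$ be the linear span of all the matrices $\bar\Lambda(x)\bar\Lambda(x)^\top$. By continuity, it is spanned by those associated with finitely many dyadic points $y_1,\dots,y_N$. The vectors $\bar\Lambda(y_i)$ then span $\mathbb R^p$, so $M(\omega)$ is invertible for positive $\omega$. We have shown that $\omega\mapsto F_s(M(\omega))$ is a nonzero polynomial for every $s$.

A finite product of nonzero polynomials cannot vanish at all positive integer points, which gives assertion 1. A countable union of their zero sets has measure zero, which gives assertion 2. □

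From now on we identify a real sequence $(u_k)$ with the Laurent series $u(z)=\sum u_kz^k$. For a scaling function $\varphi$, put

$$P(z)=\sum_k\varphi(k)z^k,\qquad Q(z)=\sum_k\varphi(k+\tfrac12)z^k.$$

Equation (2) gives

$$c(z)P(z)=P(z^2)+zQ(z^2). \tag{7}$$

**Lemma 2** *A scaling function has the grid property if and only if $P$ has no zero on the unit circle and the Laurent coefficients of $w=Q/P$ on that circle are nonnegative.*

**Proof:** Suppose that $P$ has no zero on the circle. Then $w(1)=1$, and every $g\in\mathcal V_0$ with bounded coefficients satisfies

$$g(k+\tfrac12)=\sum_lw_{k-l}\,g(l). \tag{8}$$

If $w\ge0$, iterating (8) over the resolutions gives (4) for $V_r$ and $G_r$.

Conversely, assume the grid property. Let $z$ be a $2^r$-th root of unity and take $u_k=\mathrm{Re}\,z^{-k}$. The function $\sum_k u_k\varphi(\cdot-k)$ takes the value $\mathrm{Re}(z^{-l}P(z))$ at the integer $l$. Stability and (4) give $1\le C|P(z)|$. By density this holds on the whole circle.

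In particular, any $2^r$-periodic sequence can be used as $(g(l))$ in (8). By (4), the $2^r$-periodization of $w$ has $\ell^1$ norm at most one over a period. Its sum is one, so it is nonnegative. Letting $r\to\infty$ gives $w\ge0$. □

**Proof of Theorem 4:** Let $m(z)=1+zw(z^2)$, and let $L=\sum_k(1/P)_k\,\varphi(\cdot-k)$, so that $L(k)=\delta_{k,0}$. By Lemma 2, there is a random odd integer $\xi$, with exponential tails, such that $\mathbb P(\xi=i)=m_{-i}$ for odd $i$. Replacing $\varphi(x)$ by $\varphi(-x)$ changes the sign of $\xi$, so we may assume that $\mathbb E\xi\ge0$.

Consider the Markov chain on $\mathbb Z$ that moves from $l$ to $l/2$ when $l$ is even, and to $(l+\xi)/2$ when $l$ is odd. The state $0$ is absorbing. Start the chain at $Y_0=1$. Iterating (8) gives

$$\mathbb P(Y_n=k)=L(2^{-n}-k).$$

The function $\varphi$ is Lipschitz and the coefficients of $1/P$ decay exponentially. Hence, for some $C,\kappa>0$,

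$$2^n\,\mathbb P(Y_n=k)\le Ce^{-\kappa|k|}\qquad(k\ne0,\ n\ge0). \tag{9}$$

Let $\pi$ be a pointwise limit point, on $\mathbb Z\setminus\{0\}$, of the Cesàro means of $2^n\mathbb P(Y_n=\cdot)$. By (9) and dominated convergence,

$$\pi(k)=2\sum_{l\ne0}\pi(l)\,\mathbb P_l(Y_1=k)\qquad(k\ne0). \tag{10}$$

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. By Jensen's inequality, $d(l)=2\mathbb E_l[Y_1^+]-l^+$ is nonnegative. Therefore $2^n\mathbb E[Y_n^+]\ge1$ for all $n$, and (9) gives $\sum_k\pi(k)k^+\ge1$. Multiplying (10) by $k^+$ and summing gives $\sum_l\pi(l)d(l)=0$.

So the set $\Omega=\{l>0:\pi(l)>0\}$ is nonempty, and $d$ vanishes on it. By (10), every positive state reached in one step from $\Omega$ lies in $\Omega$. In particular, $l_0=\min\Omega$ is odd. The equality

$$0=d(l_0)=\mathbb E\xi+\mathbb E(l_0+\xi)^-$$

shows that $\mathbb E\xi=0$ and $\xi\ge-l_0$. Being odd and centered, $\xi$ takes a negative value. By minimality of $l_0$, this value is $-l_0$.

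For $l\in\Omega$, one of $l/2$ and $(l-l_0)/2$ is thus a smaller element of $\Omega\cup\{0\}$. By induction, $l_0$ divides every element of $\Omega$. Since $(l_0+\xi)/2\in\Omega\cup\{0\}$ almost surely, $l_0$ also divides $\xi$. It follows that $2^nY_n\equiv1\pmod{l_0}$ for all $n$. But $\mathbb P(Y_n=0)=L(2^{-n})\to1$, so $l_0=1$.

We have proved that $\mathbb E\xi=0$ and $\xi\ge-1$. The same argument now applies to $-\xi$, so $\xi=\pm1$ with equal probabilities. Hence (8) is midpoint averaging and $L(x)=(1-|x|)^+$. This identifies the spaces $V_r$.

Finally, $\varphi=\sum_k\varphi(k)L(\cdot-k)$, so orthonormality would give the identity of Laurent polynomials

$$P(z)P(1/z)\,(z+4+1/z)=6.$$

This is false at $z=\sqrt3-2$. □

### 6.3 Construction of the Hölder bases

We start from the triangle function. Its one-sided orthonormalization, as in Strömberg [S83], has an infinite filter. Approximating it directly by finite filters gives no control on the signs in Lemma 2, since all but two coefficients of $w$ are zero. We therefore first give $w$ a small positive geometric tail. We then approximate the filter on a disc large enough for this tail to dominate the error at every index.

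Write $u^*(z)=u(1/z)$. For $\beta\ge1$, let $\mathcal A_\beta$ be the Banach algebra of real Laurent series with norm $\|u\|_\beta=\sum|u_k|\beta^{|k|}$. A *mask* is a series $h$ with $h(1)=2$ and $h(-1)=0$. Its transfer operator is defined by

$$(T_hu)(z^2)=\tfrac12\big[h(z)u(z)+h(-z)u(-z)\big],\qquad\text{that is,}\quad(T_hu)_k=\sum_lh_{2k-l}u_l .$$

It satisfies $(T_hu)(1)=u(1)$, and

$$h(z)D(z)=\tilde h(z)D(z^2)\quad\Longrightarrow\quad T_h(Du)=D\,T_{\tilde h}u . \tag{11}$$

**Lemma 3** *(a) Let $h\in\mathcal A_1$ be a mask with nonnegative coefficients and $h_{-1},h_0,h_1>0$. The fixed points of $T_h$ in $\mathcal A_1$ form a space of dimension at most one. A nonzero fixed point $u$ has coefficients of one sign, and $u_0\ne0$.*

*(b) Let $\beta>1$, and let masks $h^{(n)}$ converge to $h$ in $\mathcal A_\beta$. Suppose that the fixed points of $T_h$ in $\mathcal A_\beta$ are the multiples of some $u$ with $u(1)=1$. Then each $T_{h^{(n)}}$ has a nonzero fixed point $u^{(n)}\in\mathcal A_\beta$. For any choice of these, $u^{(n)}(1)\ne0$ for large $n$, and $u^{(n)}/u^{(n)}(1)\to u$ in $\mathcal A_{\beta^2}$.*

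**Proof:** (a) The numbers $h_{2k-l}$ are the transition probabilities from $l$ to $k$ of a Markov chain, and every state leads to $0$. If $T_hu=u$, then $|u|\le T_h|u|$ coefficientwise. Both sides have the same sum, so $|u|$, $u^+$ and $u^-$ are fixed. A nonzero nonnegative fixed point has a positive coefficient at $0$. Hence one of $u^\pm$ vanishes, and $u\mapsto u_0$ is injective on fixed points.

(b) We have $\|T_hv\|_{\beta^2}\le\|h\|_\beta\|v\|_\beta$, and the inclusion $\mathcal A_{\beta^2}\subset\mathcal A_\beta$ is compact. So each $T_{h^{(n)}}$ is compact on $\mathcal A_\beta$. Every element of the range of $Id-T_{h^{(n)}}$ vanishes at $1$. By the Fredholm alternative, this operator has a nonzero kernel.

Normalize $\|u^{(n)}\|_\beta=1$. The sequence is bounded in $\mathcal A_{\beta^2}$, hence relatively compact in $\mathcal A_\beta$, and its only possible limit points are $\pm u/\|u\|_\beta$. This gives the stated convergence in $\mathcal A_\beta$. Applying $T_{h^{(n)}}$ gives it in $\mathcal A_{\beta^2}$. □

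We also use two standard facts.

*Factorization.* Let $F=F^*$ have real coefficients and be holomorphic without zeros on $1/\rho<|z|<\rho$. Suppose that $F$ is positive on the unit circle and $F(1)=1$. Write $\log F=\sum\lambda_kz^k$ and set

$$F_+=\exp\Big(\lambda_0/2+\sum_{k\ge1}\lambda_kz^k\Big).$$

Then $F_+$ is holomorphic without zeros on $|z|<\rho$, with $F_+(1)=1$ and $F=F_+F_+^*$. If $F$ is a Laurent polynomial, then $F_+$ is a polynomial (Fejér–Riesz).

*Subdivision* [R92, DL02]. Write $(U_hu)(z)=h(z)u(z^2)$, and let $\delta$ be the unit sequence at $0$. Let $c=(1+z)d$ be a polynomial mask and $0<\alpha<1$. Suppose that $\|U_d^j\|_{\ell^\infty\to\ell^\infty}\le C2^{-\alpha j}$ for all $j$. Then (2) has a compactly supported solution $\varphi\in C^\alpha$, and

$$\sup_k\big|(U_c^j\delta)_k-\varphi(k2^{-j})\big|\to0\qquad(j\to\infty). \tag{12}$$

**Proof of Theorem 5:** We may assume $0<\alpha<1$.

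*Step 1: a positive tail.* Take $0<\epsilon<1/16$ with $\frac12+8\epsilon<2^{-\alpha}$. Put $\tau(z)=(1+z)^2/(2z)$, and define $w$ and $m$ by

$$zw(z)=\tfrac12+(\tfrac12-2\epsilon)z+\frac{\epsilon}{1-z/2}, \tag{13}$$

$$m(z)=1+zw(z^2)=\tau(z)\Big(1+\frac{2\epsilon(1-z)^2}{1-z^2/2}\Big). \tag{14}$$

The last factor in (14) has no zero in the closed unit disc. The masks $m$, $mm^*/2$ and $\tau^2/2$ satisfy the assumptions of Lemma 3(a).

*Step 2: an orthonormal filter holomorphic beyond $|z|=\sqrt2$.* Put

$$D(z)=(2-z)(2-1/z),\qquad h^\epsilon(z)=\tfrac12\,m(z)m^*(z)\,\frac{D(z^2)}{D(z)}.$$

The factor $D(z^2)$ cancels the poles of $mm^*$ at $z^2=2^{\pm1}$. So $h^\epsilon$ is a mask, holomorphic on $\frac12<|z|<2$ and polynomial in $\epsilon$.

The series $A^0=(z+4+1/z)/6$ is fixed by $T_{\tau^2/2}$, and $1/D\in\mathcal A_1$. By (11) and Lemma 3(a), the fixed points of $T_{h^0}$ are the multiples of $DA^0$. Lemma 3(b), with $\beta=\sqrt3$, gives fixed points $F^\epsilon$ of $T_{h^\epsilon}$ such that $F^\epsilon(1)=1$ and

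$$F^\epsilon\to DA^0\quad\text{uniformly on }\tfrac13\le|z|\le3\quad\text{as }\epsilon\to0 .$$

The only zeros of $DA^0$ in this annulus are the simple zeros $2$ and $\frac12$. Fix $\epsilon$ so small that $F=F^\epsilon$ also has exactly two zeros there, one near each of these points. They are real, by conjugation. Call $\rho$ the one near $2$.

We claim that $\rho>2$. By (11), $A=F/D$ is fixed by $T_{mm^*/2}$, and $A(1)=1$. By Lemma 3(a), $A=A^*$, its coefficients are nonnegative, and $A_0>0$. For $k\ge1$,

$$A_k\ge\tfrac12(mm^*)_{2k}A_0\ge\tfrac12m_{2k+1}m_1A_0=\tfrac14\,\epsilon\, m_1A_0\,2^{-k}.$$

So $A$ is positive on $[1,2)$ and tends to infinity at $2$. This excludes both $\rho<2$ and $\rho=2$, and proves the claim.

Thus $F=F^*$ has no zero on $1/\rho<|z|<\rho$, and it is positive on the unit circle. Define

$$P^\infty(z)=\frac{z(2-z)}{F_+(z)},\qquad c^\infty(z)=m(z)\frac{P^\infty(z^2)}{P^\infty(z)} .$$

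The zero of $P^\infty$ at $2$ cancels the poles of $m$ at $\pm\sqrt2$. Therefore $c^\infty=\frac12(1+z)^2K$, where $K$ is holomorphic on $|z|<\sqrt\rho$, has no zero in the closed unit disc, and satisfies $K(1)=1$.

Since $P^\infty(P^\infty)^*=1/A$, the fixed point equation for $A$ says that $c=c^\infty$ satisfies the orthonormality relation

$$(cc^*)(z)+(cc^*)(-z)=4. \tag{15}$$

By (11) and Lemma 3(a) applied to $m$, the fixed points of $T_{c^\infty}$ in $\mathcal A_1$ are the multiples of $P^\infty$.

*Step 3: finite filters.* We use Daubechies' description of the solutions of (15) [D92, Chapter 6]. With $\Gamma=KK^*$, that relation reads

$$\tau(z)^2\Gamma(z)+\tau(-z)^2\Gamma(-z)=4 .$$

The function $3-\tau$ is another solution. Subtracting gives

$$\Gamma(z)=3-\tau(z)+\tau(-z)^2B(z),$$

where $B=B^*$ is odd and holomorphic on $1/\sqrt\rho<|z|<\sqrt\rho$.

Truncate $B$ to the powers $|k|\le n$, and call $\Gamma^{(n)}$ the resulting Laurent polynomial. It solves the same equation, equals $1$ at $1$, and converges to $\Gamma$ locally uniformly on this annulus.

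For large $n$, $\Gamma^{(n)}$ is positive on the unit circle and has no zero on a fixed thin annulus around it. The polynomials $K^{(n)}=\Gamma^{(n)}_+$ therefore converge to $\Gamma_+=K$ uniformly on the closed unit disc. The identity $K^{(n)}=\Gamma^{(n)}/(K^{(n)})^*$ extends this convergence to compact subsets of $|z|<\sqrt\rho$.

Fix $\beta$ with $2<\beta^2<\rho$. The polynomial masks $c^{(n)}=\frac12(1+z)^2K^{(n)}$ satisfy (15) and converge to $c^\infty$ in $\mathcal A_\beta$.

*Step 4: positivity.* Let $N$ be the degree of $c^{(n)}$. The operator $T_{c^{(n)}}$ preserves the span of $z,\dots,z^N$, and it preserves evaluation at $1$. So it has a nonzero fixed point $P^{(n)}$ in that span. By Lemma 3(b), for large $n$ we may normalize $P^{(n)}(1)=1$, and then $P^{(n)}\to P^\infty$ in $\mathcal A_{\beta^2}$.

Define the polynomial $Q^{(n)}$ from $c^{(n)}$ and $P^{(n)}$ by (7). Since $c^{(n)}P^{(n)}\to m(z)P^\infty(z^2)$ in $\mathcal A_\beta$, we have $Q^{(n)}\to wP^\infty$ in $\mathcal A_{\beta^2}$. Put $w^{(n)}=Q^{(n)}/P^{(n)}$.

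By Rouché's theorem, for large $n$ the polynomial $P^{(n)}/z$ has exactly one zero $\rho_n$ in $|z|\le\beta^2$. This zero is real and simple, and $\rho_n\to2$. Moreover, $zw^{(n)}\to zw$ uniformly on $|z|=\beta^2$, so the residues converge too. Comparing with (13), we obtain

$$zw^{(n)}(z)=\tfrac12+(\tfrac12-2\epsilon)z+\frac{\epsilon_n}{1-z/\rho_n}+R_n(z),$$

where $\epsilon_n\to\epsilon$, and $R_n$ is holomorphic on $|z|\le\beta^2$ and tends to $0$ uniformly there. By Cauchy's estimate, for every $k\ge0$ the coefficient of $z^k$ is at least

$$\epsilon_n\rho_n^{-k}-\beta^{-2k}\sup_{|z|=\beta^2}|R_n| .$$

Since $\rho_n<\beta^2$, all these numbers are positive once $n$ is large. Hence $P^{(n)}$ has no zero on the unit circle and $w^{(n)}\ge0$.

*Step 5: regularity and orthonormality.* Put

$$m^{(n)}(z)=1+zw^{(n)}(z^2)=\frac{c^{(n)}(z)P^{(n)}(z)}{P^{(n)}(z^2)}.$$

These functions vanish at $-1$ and converge to $m$ uniformly near the unit circle. So $e^{(n)}=m^{(n)}/(1+z)$ converges to $e=m/(1+z)$ in $\mathcal A_1$. By (14), $\|e-(1+z)/(2z)\|_1\le8\epsilon$.

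The norm of $U_h$ on $\ell^\infty$ is $\max(\sum|h_{2k}|,\sum|h_{2k+1}|)$. We can therefore fix a large $n$ such that $\|U_{e^{(n)}}\|\le2^{-\alpha}$. Write $c=c^{(n)}$, $d=c/(1+z)$ and $P=P^{(n)}$. Then

$$P\,U_c^ju=U_{m^{(n)}}^j(Pu),\qquad P\,U_d^ju=U_{e^{(n)}}^j(Pu). \tag{16}$$

Both $P$ and $1/P$ belong to $\mathcal A_1$, so the second identity gives $\|U_d^j\|\le C2^{-\alpha j}$. We obtain a compactly supported solution $\varphi\in C^\alpha$ of (2).

By (15) and induction on $j$, the step functions $\sum_k(U_c^j\delta)_k\mathbf 1_{[0,1)}(2^jx-k)$ have orthonormal integer translates. Their supports are uniformly bounded, and by (12) they converge uniformly to $\varphi$. Hence $\varphi$ is orthonormal. The factor $(1+z)^2$ in $c$ gives two vanishing moments.

It remains to identify the samples of $\varphi$. Take $u=\delta$ in the first identity of (16), and consider the coefficient of index $2^jk$. On the right it equals $P_k$, because $(U_{m^{(n)}}v)_{2l}=v_l$ for every sequence $v$. On the left it tends to $P(1)\varphi(k)=\varphi(k)$, by (12).

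Thus $P^{(n)}$ and, by (7), $Q^{(n)}$ are the two sample polynomials of $\varphi$. Step 4 and Lemma 2 show that $\varphi$ has the grid property. □
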